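\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}
\newcommand{\tV}{\tilde V}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}

\title{The Sharp Range of Self-normalized Cram\'er Type\\ Moderate Deviations under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range in which self-normalized block sums of a weakly dependent sequence satisfy the Cram\'er type bound known for independent variables. Suppose that dependence at lag $g$ decays like $\exp(-ag^\tau)$, $0<\tau\le1$, and that there are $k$ blocks with $2+\delta$ moments, one in every $m$ observations. The bound holds up to order $k^{1/2}$ when $\tau=1$, and up to order $\min\{k^{1/2},m^{\tau/(2-2\tau)}\}$ when $\tau<1$. Neither order can be increased, and gaps of order $(\log n)^{1/\tau}$ between blocks suffice. Under geometric decay this extends the moderate deviation zone from $n^{1/4}$ to $(n/\log n)^{1/2}$. Strongly mixing and geometric moment contracting processes are both covered. The proof replaces coupling by a comparison with independent blocks that has a small relative error. We apply the result to simultaneous confidence intervals.
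\end{abstract}

\section{Introduction}\label{intro}

A sum of independent random variables, divided by the square root of its own sum of squares, has a nearly Gaussian tail far from the origin even when the summands have few moments. We shall use this fact in the following form, which is a special case of Theorem 2.1 of Jing, Shao and Wang \cite{JSW}. As usual, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{jsw}
Let $0<\delta\le1$ and let $Y_1,\dots,Y_k$ be independent with
\begin{equation}\label{mom}
EY_j=0,\qquad EY_j^2\ge c_2^2>0,\qquad E|Y_j|^{2+\delta}\le c_1^{2+\delta}.
\end{equation}
Put $W=\sum_jY_j/(\sum_jY_j^2)^{1/2}$. There are $c,A>0$, depending only on $c_1,c_2,\delta$, such that
\begin{equation}\label{cramer}
\frac{P(W\ge x)}{1-\Phi(x)}=\exp\big\{O(1)(1+x)^{2+\delta}k^{-\delta/2}\big\},\qquad |O(1)|\le A,
\end{equation}
whenever $x\ge0$ and $1+x\le ck^{1/2}$.
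\end{theorem}

Chen, Shao and Wu \cite[Theorems 3.1 and 3.4]{CSW} carried this result over to time series; see also the published version \cite{CSWX}. They take the $Y_j$ to be sums over blocks of length $m_1$ separated by gaps of length $m_2$. When the $\beta$-mixing coefficients or the functional dependence measures are $O(\exp(-ag^\tau))$ at lag $g$, they prove (\ref{cramer}) for
\begin{equation}\label{old}
0\le x\le c\min\{k^{1/2},\,m_2^{\tau/2}\}.
\end{equation}
The second restriction comes from the method. The blocks are coupled with independent ones, for instance by Berbee's lemma \cite{Ber}. The coupling may fail with probability about $\exp(-am_2^\tau)$, and this has to be small compared with $\exp(-x^2/2)$. For a sample of size $n$, the range (\ref{old}) is at most of order $n^{\tau/(2+2\tau)}$, which is $n^{1/4}$ under geometric decay.

Later work under these dependence conditions has kept a restriction of the same kind. Gao, Shao and Shi \cite{GSS} improved the bounds for consecutive blocks without gaps. Jirak \cite{Jir} recently constructed a debiased studentization of the full sum of a stationary Bernoulli shift with more than three moments. He obtained the optimal relative error $(1+x^3)n^{-1/2}$ for $x\le cn^{\tau/(4+2\tau)}$. In both papers $x^2$ is at most of the order of the block length raised to the power $\tau$. To our knowledge, the restriction has been avoided only under conditions that hold uniformly in the past. Fan \cite{Fan} reaches $x=o(k^{1/2})$ under $\psi$-mixing, and Fan, Grama, Liu and Shao \cite{FGLS} work with $L^\infty$ bounds on conditional moments. Such conditions fail even for a Gaussian autoregression.

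In this paper we show that (\ref{old}) can be replaced by
\[
0\le x\le ck^{1/2}\quad(\tau=1),\qquad
0\le x\le c\min\{k^{1/2},(m_1+m_2)^{\tau/(2-2\tau)}\}\quad(\tau<1),
\]
and that these ranges are optimal up to the value of $c$. The statistic, the moment condition and the error term are those of \cite{CSW}. The gaps may be as short as a multiple of $(\log n)^{1/\tau}$, and $\beta$-mixing may be weakened to strong mixing. With suitable blocks, $\log P(W\ge x)\sim-x^2/2$ then holds for $x\to\infty$ with $x=o((n/\log n)^{1/2})$ if $\tau=1$, and with $x=o(n^{\tau/2})$ if $\tau<1$. For independent observations the corresponding zone is $o(n^{1/2})$; see Shao \cite{Shao97}.

Section \ref{dep} introduces a covariance condition that contains both dependence classes of \cite{CSW}. Section \ref{main} states the moderate deviation theorem, the comparison theorem behind it, a skewness correction and the optimality result. Section \ref{appl} treats simultaneous confidence intervals, and Section \ref{proofs} contains the proofs.

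\section{Dependence Measures}\label{dep}

For a real or complex function $F$ on a Euclidean space, let $\Lip F$ be its Lipschitz constant for the $\ell^1$ distance, and put $\|F\|=\max\{\sup|F|,\Lip F\}$. Let $n\ge2$. Our assumption on $X_1,\dots,X_n$ is that, for some $a_1,a_2>0$ and $0<\tau\le1$,
\begin{equation}\label{cov}
\big|\operatorname{Cov}\big(F_1(X_1,\dots,X_t),F_2(X_{t+g},\dots,X_n)\big)\big|
\le a_1n^2e^{-a_2g^\tau}\|F_1\|\,\|F_2\|
\end{equation}
for all $1\le t<t+g\le n$ and all real $F_1,F_2$. This is a weak dependence condition of the type introduced by Doukhan and Louhichi \cite{DL}. Stationarity is not required.

\subsection{Strong mixing and $\beta$-mixing}\label{mix}

Let $\alpha(g)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $t$, all $B\in\sigma(X_i:i\le t)$ and all $B'\in\sigma(X_i:i\ge t+g)$. The covariance in (\ref{cov}) is at most $4\alpha(g)\|F_1\|\|F_2\|$. Thus (\ref{cov}) holds if $\alpha(g)=O(e^{-a_2g^\tau})$. Since $2\alpha(g)\le\beta(g)$, it also holds under $\beta$-mixing at this rate. A rate with $\tau>1$ is covered by the case $\tau=1$.

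Suppose in addition that $EX_i=0$ and $\sup_i\|X_i\|_r<\infty$ for some $r>2$. Then Theorem 4.1 of Shao and Yu \cite{SY} gives, for $2\le r'<r$,
\begin{equation}\label{ros}
\sup_t\|X_{t+1}+\dots+X_{t+l}\|_{r'}\le Cl^{1/2},\qquad l\ge1.
\end{equation}

\subsection{Functional dependence measures}\label{gmc}

Following Wu \cite{Wu}, let $X_i=G_i(\dots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d.\ innovations $\varepsilon_s$. Let $X_i^{(t)}$ be obtained by replacing $(\varepsilon_s)_{s\le t}$ with an independent copy, and set $\Delta_r(g)=\sup_i\|X_i-X_i^{(i-g)}\|_r$. Geometric moment contraction (GMC) means that $\Delta_r(g)\le a_1e^{-a_2g^\tau}$.

The vector $(X_i^{(t)})_{i\ge t+g}$ has the law of $(X_i)_{i\ge t+g}$ and is independent of $X_1,\dots,X_t$. So the covariance in (\ref{cov}) is at most $\|F_1\|\|F_2\|\sum_{i=t+g}^n\Delta_r(i-t)$, and GMC implies (\ref{cov}). If the $X_i$ are centered and bounded in $L^r$, then Burkholder's inequality gives (\ref{ros}) with $r'=r$; see \cite[Section 6]{CSW}.

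\section{Main results}\label{main}

\subsection{Block Normalized Sums}

Let $m_1,m_2$ be positive integers, $m=m_1+m_2$ and $k=\lfloor n/m\rfloor$. Define
\[
Y_j=m_1^{-1/2}\sum_{i=1}^{m_1}X_{(j-1)m+i},\qquad
W_n=\frac{\sum_{j=1}^kY_j}{(\sum_{j=1}^kY_j^2)^{1/2}},\qquad
W_n^*=\frac{\sum_{j=1}^kY_j}{(\sum_{j=1}^k(Y_j-\bar Y)^2)^{1/2}},
\]
where $\bar Y=k^{-1}\sum_jY_j$ and $0/0=0$. The big-block-small-block scheme of \cite{CSW} has $m_1\ge m_2$, and the interlacing scheme has $m_1=m_2$.

We assume that the block sums $Y_j$ satisfy (\ref{mom}). By (\ref{ros}), the upper bound in (\ref{mom}) holds for $\delta<r-2$ under strong mixing and for $\delta\le r-2$ under GMC. The lower bound is the nondegeneracy condition of \cite{CSW}. Put
\begin{equation}\label{xn}
x_n=\begin{cases}k^{1/2},&\tau=1,\\[2pt]
\min\{k^{1/2},\,m^{\tau/(2-2\tau)}\},&0<\tau<1.\end{cases}
\end{equation}

\subsection{Moderate Deviation in the Full Range}

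\begin{theorem}\label{th1}
Assume (\ref{mom}) and (\ref{cov}). There are $c_0,A>0$, depending only on $a_1,a_2,\tau,c_1,c_2,\delta$, such that if
\begin{equation}\label{range}
\log n\le c_0\min\{k,m_2^\tau\}\qquad\text{and}\qquad 0\le x\le c_0x_n,
\end{equation}
then
\begin{equation}\label{th1a}
\frac{P(W_n\ge x)}{1-\Phi(x)}=\exp\big\{O(1)(1+x)^{2+\delta}k^{-\delta/2}\big\},\qquad |O(1)|\le A.
\end{equation}
The same is true of $W_n^*$.
\end{theorem}

For the blocks $m_i=\lfloor n^{\alpha_i}\rfloor$, $0<\alpha_2\le\alpha_1<1$, used in \cite{CSW}, the first condition in (\ref{range}) holds for large $n$. Their restriction $x\le cn^{\alpha_2\tau/2}$ disappears when $\tau=1$. When $\tau<1$ it becomes $x\le cn^{\alpha_1\tau/(2-2\tau)}$, which is weaker and does not involve the small blocks. Substituting particular block lengths in (\ref{th1a}) gives the following zones.

\begin{corollary}\label{cor}
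Let $m_1=m_2$, and assume (\ref{mom}) and (\ref{cov}) with constants that do not depend on $n$.
\begin{itemize}
\item[(1)] Let $\tau=1$ and $m_1=\lceil c_0^{-1}\log n\rceil$. Then $\log P(W_n\ge x)\sim-x^2/2$ if $x\to\infty$ and $x=o((n/\log n)^{1/2})$. The ratio in (\ref{th1a}) tends to $1$ uniformly for $0\le x=o((n/\log n)^{\delta/(4+2\delta)})$.
\item[(2)] Let $\tau<1$. If $m\asymp n^{1-\tau}$, then $\log P(W_n\ge x)\sim-x^2/2$ for $x\to\infty$ with $x=o(n^{\tau/2})$. If $m\asymp n^{\delta(1-\tau)/(2\tau+\delta)}$, the ratio tends to $1$ uniformly for $0\le x=o(n^{\tau\delta/(4\tau+2\delta)})$.
\end{itemize}
\end{corollary}

Take $\delta=1$. When $\tau=1$, the two zones in (1) are $o((n/\log n)^{1/2})$ and $o((n/\log n)^{1/6})$, compared with $o(n^{1/4})$ and $o(n^{1/8})$ in \cite{CSW}. When $\tau<1$, the ratio tends to $1$ for $x=o(n^{\tau/(2+4\tau)})$, which is wider than the range $n^{\tau/(4+2\tau)}$ of \cite{Jir}. At bounded $x$ our error is $k^{-1/2}$, so there we do not match the rate $n^{-1/2}$ that \cite{Jir} obtains for its statistic.

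\subsection{Comparison with Independent Blocks}

Let $\tY_1,\dots,\tY_k$ be independent, with $\tY_j$ distributed as $Y_j$, and let $\tW_n$ be their self-normalized sum. Theorem \ref{th1} rests on the following inequality, which takes the place of a coupling and has no additive error.

\begin{theorem}\label{th2}
Assume (\ref{mom}) and (\ref{cov}). There are $c_0,A>0$, depending on the same parameters as in Theorem \ref{th1}, such that under (\ref{range})
\begin{equation}\label{th2a}
e^{-\eta}P(\tW_n\ge x+d)\le P(W_n\ge x)\le e^{\eta}P(\tW_n\ge x-d),
\end{equation}
where $\eta=\min\{1,(1+x)^2k^{-1/2}\}$ and $d=A\{(1+x)k^{-1/2}+(1+x)^3k^{-1}\}$.
\end{theorem}

For a Gaussian tail, the factor $e^\eta$ and the shift $d$ together change the logarithm by $O((1+x)^2k^{-1/2}+(1+x)^4k^{-1})$. This is small enough to transfer expansions finer than (\ref{cramer}).

\begin{theorem}\label{th3}
Assume (\ref{mom}) with $\delta=1$, (\ref{cov}), and $E|Y_j|^r\le c_1^r$ for some $3<r\le4$. Put $\gamma_n=\sum_jEY_j^3/(\sum_jEY_j^2)^{3/2}$. There are $c_0,A>0$ as above such that under (\ref{range})
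\begin{equation}\label{th3a}
\frac{P(W_n\ge x)}{1-\Phi(x)}
=\exp\Big\{-\frac{\gamma_nx^3}{3}+O(1)\Big(\frac{(1+x)^2}{k^{1/2}}+\frac{(1+x)^r}{k^{r/2-1}}\Big)\Big\},\qquad|O(1)|\le A.
\end{equation}
The same is true of $W_n^*$.
\end{theorem}

In the settings of Sections \ref{mix} and \ref{gmc} with more than three moments, $|EX_aX_bX_c|\le C\exp\{-C^{-1}\max(b-a,c-b)^\tau\}$ for $a\le b\le c$. This follows from Davydov's inequality in the first case, and from the coupling and H\"older's inequality in the second. Hence $EY_j^3=O(m_1^{-1/2})$, and $\gamma_n=O(n^{-1/2})$ if $m_1\ge m_2$. For $\tau=1$ and the blocks of Corollary \ref{cor}(1), the ratio therefore tends to $1$ in the classical zone $x=o(n^{1/6})$. With the skewness factor, (\ref{th3a}) gives the exact asymptotics of the tail for $x=o((n/\log n)^{1/2-1/r})$.

\subsection{Optimality of the Range}

Since $W_n\le k^{1/2}$, the term $k^{1/2}$ in (\ref{xn}) cannot be increased. One example, which belongs to both dependence classes, shows that the other term cannot be increased either.

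\begin{theorem}\label{th4}
Let $0<\tau<1$. There is a centered, strictly stationary sequence with moments of all orders that has the following properties. It is $\beta$-mixing with $\beta(g)=O(e^{-g^\tau/2})$, it satisfies GMC with exponent $\tau$ for every $r>2$, and $EY_j^2\ge1$ for all block lengths. If $n$ is large, $m^\tau\ge2\log n$ and
\[
(20m^\tau)^{1/(2-2\tau)}\le x\le(k/5)^{1/2},
\]
then
\[
\frac{P(W_n\ge x)}{1-\Phi(x)}\ge\frac12e^{x^2/4}.
\]
\end{theorem}

Thus, whenever $m^{\tau/(2-2\tau)}=o(k^{1/2})$, even the logarithmic asymptotics can fail at a constant multiple of $x_n$. Moreover $x_n\le(km)^{\tau/2}\le n^{\tau/2}$ for all block lengths, so the choice $m\asymp n^{1-\tau}$ in Corollary \ref{cor}(2) gives the widest range.

\section{Applications}\label{appl}

Let $(Z_{i1},\dots,Z_{ip})$, $1\le i\le n$, be a time series with mean vector $(\vartheta_1,\dots,\vartheta_p)$. Assume that each centered coordinate satisfies (\ref{mom}) and (\ref{cov}), with constants that do not depend on the coordinate or on $n$. Assume also the first condition in (\ref{range}). The dependence between coordinates is arbitrary. Let $U_{jl}=\sum_{i=1}^{m_1}Z_{(j-1)m+i,l}$ and $\bar U_l=k^{-1}\sum_jU_{jl}$, and consider the intervals of \cite{CSW},
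\begin{equation}\label{ci}
\frac{\bar U_l}{m_1}\pm\frac{z}{km_1}\Big(\sum_{j=1}^k(U_{jl}-\bar U_l)^2\Big)^{1/2},\qquad1\le l\le p.
\end{equation}
Apply Theorem \ref{th1} to both tails of each Student statistic. For $z\le c_0x_n$, the probability that some interval misses its mean is at most
\[
2p(1-\Phi(z))\exp\{A(1+z)^{2+\delta}k^{-\delta/2}\}.
\]

Fix $\alpha_0\in(0,1)$ and $b>1$, and let $z=b\{2\log(2p/\alpha_0)\}^{1/2}$. If $\log p=o(x_n^2)$, the exponent above is $o(z^2)$. The intervals (\ref{ci}) then have simultaneous coverage at least $1-\alpha_0$ for all large $n$.

For $\tau=1$ one may take $m_1=m_2=\lceil\log^2n\rceil$, a choice that needs no knowledge of the constants. It allows $\log p=o(n/\log^2n)$, whereas the same argument based on (\ref{old}) allows at most $\log p=o(n^{1/2})$. With these blocks and more than three moments, Theorem \ref{th3} also applies in the settings of Sections \ref{mix} and \ref{gmc}. It shows that the Bonferroni value $z=\Phi^{-1}(1-\alpha_0/(2p))$ gives asymptotic coverage at least $1-\alpha_0$ for $\log p=o(n^{1/3})$. The condition in \cite{CSW} is $\log p=o(n^{1/4})$.

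\section{Proofs}\label{proofs}

We delete at most $x^2/2$ of the $k$ blocks, in a pattern that leaves gaps at many scales. Under the exponential tilt that produces a deviation of size $x$, the remaining blocks behave as if they were independent, up to a relative error that is a negative power of $n$. The pattern is shifted at random, so the full sum is proportional to the average of the reduced sums. Convexity then lets us restore the deleted blocks, however heavy their tails are.

Several ingredients come from earlier work. Cantor-like sets, combined with truncation at successive scales, were used by Merlev\`ede, Peligrad and Rio \cite{MPR09,MPR11} to prove Bernstein inequalities. Writing a sum as an average of better behaved subsums goes back to Hoeffding \cite{Hoe}; see also Janson \cite{Jan}. The tilt by $\lambda Y-\lambda^2Y^2/2$ is that of \cite{Shao97,JSW}.

Fix $x\ge0$ and put
\[
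L=\max\{x^2,\log n\},\qquad\mu=L/k.
\]
Given $\kappa>0$, condition (\ref{range}) with $c_0$ small enough implies
\begin{equation}\label{small}
\log n\le L\le\kappa k,\qquad L^{1-\tau}\le\kappa m^\tau,\qquad\log n\le\kappa m_2^\tau .
\end{equation}
All the lemmas assume (\ref{mom}), (\ref{cov}) and (\ref{small}). In each of them $\kappa$ is small enough in terms of $a_1,a_2,\tau,c_1,c_2,\delta$ and of the constant $D$ or $H$ in the statement. Only finitely many values of $D$ and $H$ are used, and none depends on $\kappa$. A small $\kappa$ forces $n$ to be large, and we use this without comment. The constants $C$, and those implied by $O(\cdot)$, depend only on $a_1,a_2,\tau,c_1,c_2,\delta$.

Write $[k]=\{1,\dots,k\}$. For $B\subset[k]$ let
\[
Y_B=(Y_j)_{j\in B},\qquad S_B=\sum_{j\in B}Y_j,\qquad V_B^2=\sum_{j\in B}Y_j^2,\qquad W_B=S_B/V_B .
\]
A quotient by $V_B$ is $0$ when $V_B=0$. For other variables $\zeta_j$ we write $\zeta_B=\sum_{j\in B}\zeta_j$. A tilde means that the $Y_j$ are replaced by the $\tY_j$. By Theorem \ref{jsw}, if $|K|\ge k/2$ then
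\begin{equation}\label{crude}
P(\tW_K\ge2\sqrt L)\ge e^{-3L},\qquad P(\tW_K\ge4\sqrt L)\le e^{-7L}.
\end{equation}

Let $0<\nu\le1$ and $D\ge1$. We call a subset of $[k]$ \emph{$(\nu,D)$-separable} if each of its subsets $B$ with $|B|\ge2$ can be split into nonempty parts $B_1,B_2$ such that, for all complex $F_1,F_2$,
\begin{equation}\label{sep}
\big|EF_1(Y_{B_1})F_2(Y_{B_2})-EF_1(Y_{B_1})\,EF_2(Y_{B_2})\big|
\le e^{-D\{\min(\nu|B|,L)+\log n\}}\|F_1\|\|F_2\|.
\end{equation}
Dependence enters the proofs only through (\ref{sep}). Every set is separable for $(\tY_j)$, so the lemmas hold for $(\tY_j)$ as well.

\begin{lemma}\label{l1}
Let $D\ge1$ and $0<\nu\le1$. There are a number $\epsilon\le\nu/4$ and a random set $J\subset[k]$, independent of all other variables, with the following properties.
\begin{itemize}
\item[(i)] $P(j\in J)=\epsilon$ for every $j\in[k]$, and $|J|\le\nu k/2$.
\item[(ii)] With $K=[k]\setminus J$, the set $K\cup\{j\}$ is $(\nu,D)$-separable for every $j\in[k]$.
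\item[(iii)] $J$ is empty if $L=\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma(t)=0$ for $t\le\log n$, and $\Gamma(t)=\lceil(2Dt/a_2)^{1/\tau}/m\rceil$ for $t>\log n$. Suppose that $B_1$ lies to the left of $B_2$, with $g\ge\Gamma(t)$ indices between them. The corresponding observations are more than $m_2+gm$ apart. By (\ref{cov}) and (\ref{small}), the left side of (\ref{sep}) is then at most $\|F_1\|\|F_2\|$ times
\begin{equation}\label{gap}
4a_1n^2e^{-a_2m_2^\tau/2}e^{-a_2(gm)^\tau/2}\le n^{-2D}e^{-a_2(gm)^\tau/2}\le e^{-D(t+\log n)}.
\end{equation}

For integers $l\ge0$ with $2^{l+1}<k$, put $t_l=\nu2^{l+2}$ and $g_l=2\Gamma(t_l\wedge L)$. Then
\[
\sum_l\frac{g_l}{2^l}=8\nu\sum_l\frac{\Gamma(t_l\wedge L)}{t_l}
\le8\nu\Big\{\frac2{\log n}+\frac{(2D/a_2)^{1/\tau}}m\sum_{t_l>1}\frac{(t_l\wedge L)^{1/\tau}}{t_l}\Big\}.
\]
If $\tau<1$, the last sum is geometric on each side of $t_l=L$, so it is at most $CL^{1/\tau-1}\le C\kappa^{1/\tau}m$. If $\tau=1$, it is at most $3+\log_2L\le C\kappa m$. In both cases $\sum_lg_l2^{-l}\le\nu/4$.

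Let $J_0$ be the set of integers whose residue modulo $2^l$ is less than $g_l$ for some $l$. It has a period smaller than $k$ and a density $\epsilon\le\nu/4$. Shift $J_0$ by an amount uniformly distributed over a period, and let $J$ be the intersection of the shifted set with $[k]$. Then $P(j\in J)=\epsilon$ and $|J|\le2\epsilon k$, which gives (i). If $L=\log n$, all $g_l$ vanish, which gives (iii).

Now let $B\subset K\cup\{j\}$. If $|B|=2$, use (\ref{gap}) with $t=\log n$ and $g=0$. Otherwise choose $l$ with $2^{l+1}<|B|\le2^{l+2}$. At least $2^{l+1}-1$ integers lie strictly between $\min B$ and $\max B$, so they include $g_l$ consecutive points of $J$. At most one of these points belongs to $B$. Hence $B$ can be cut at a gap of at least $g_l/2\ge\Gamma(\min(\nu|B|,L))$ indices, and (\ref{gap}) gives (\ref{sep}).
\end{proof}

We first use Lemma \ref{l1} with $\nu=1$ to obtain a rough tail bound. That bound will allow us to work with the much smaller value $\nu=\mu$.

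\begin{lemma}\label{l2}
Let $H\ge1$, $\rho\ge0$ and $B_0\subset[k]$. For $j\in B_0$ let $\zeta_j=f_j(Y_j)$ be real, with $f_j\le H$, $\Lip f_j\le n^H$ and $Ee^{2\zeta_j}\le e^\rho$. Then
\begin{equation}\label{l2a}
P(\zeta_{B_0}>t)\le n^3e^{\rho|B_0|-t},\qquad t\le HL.
\end{equation}
Moreover, with $c_3=c_2^2/8$, every $K\subset[k]$ with $|K|\ge k/2$ satisfies
\begin{equation}\label{l2b}
P(V_K^2<c_3k)\le e^{-20L},\qquad P(V_K>e^{20L})\le e^{-20L}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $t\ge1$. Put $u=t/2$, and suppose first that $B_0$ is nonempty and $(1,4H)$-separable. Repeated splitting gives a binary tree of fewer than $2n$ sets, with root $B_0$ and with singletons as leaves. Define
\[
Z_{\{j\}}=\zeta_j,\qquad Z_B=(Z_{B_1}\wedge u)+(Z_{B_2}\wedge u),
\]
where $B_1,B_2$ are the parts of $B$. Then $Z_B\le H|B|$, and $Z_B$ is an $n^H$-Lipschitz function of $Y_B$. So $F_i=\exp\{2(Z_{B_i}\wedge u)\}$ satisfies $\|F_i\|\le2n^He^{2H\min(|B|,L)}$, and (\ref{sep}) gives
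\[
Ee^{2Z_B}\le Ee^{2Z_{B_1}}Ee^{2Z_{B_2}}+4n^{-2H}.
\]
By induction, $Ee^{2Z_B}\le(1+1/n)^{|B|-1}e^{\rho|B|}\le3e^{\rho|B_0|}$ at every node. If $Z_B\le u$ at every node, no truncation occurs and $\zeta_{B_0}=Z_{B_0}\le u$. Markov's inequality and a union bound therefore give
\begin{equation}\label{l2c}
P(\zeta_{B_0}>t/2)\le6ne^{\rho|B_0|-t}.
\end{equation}

For general $B_0$, take $K$ from Lemma \ref{l1} with $\nu=1$ and $D=4H$. Condition on the $Y_j$ and suppose that $\zeta_{B_0}>t$. The variable $\zeta_{B_0\cap K}$ has conditional mean $(1-\epsilon)\zeta_{B_0}\ge3t/4$, and it never exceeds $Hn$. So it exceeds $t/2$ with conditional probability at least $1/(4Hn)$. Applying (\ref{l2c}) to $B_0\cap K$ yields $P(\zeta_{B_0}>t)\le24Hn^2e^{\rho|B_0|-t}$, which proves (\ref{l2a}).

By (\ref{mom}) there is a constant $c_4$ with $E(Y_j^2\wedge c_4)\ge c_2^2/2$ for all $j$. Let
$\zeta_j=\mu^{1/2}\{E(Y_j^2\wedge c_4)-Y_j^2\wedge c_4\}$.
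Hoeffding's lemma gives $Ee^{2\zeta_j}\le e^{c_4^2\mu}$. If $V_K^2<c_3k$, then $\zeta_K>c_3L\mu^{-1/2}\ge(c_4^2+23)L$. The first bound in (\ref{l2b}) now follows from (\ref{l2a}) with $H=c_4^2+23$. The second follows from $EV_K^2\le c_1^2k$.
\end{proof}

For complex $z$ define $e_u(z)=\exp\{\min(\re z,u)+\ii\im z\}$. This function is bounded by $e^u$ and is $e^u$-Lipschitz.

\begin{lemma}\label{l3}
Let $H\ge3$ and $u=6HL$, and let $B_0$ be $(\mu,12H)$-separable. For $j\in B_0$ let $\zeta_j=f_j(Y_j)$ be complex, with
\[
\re f_j\le H,\qquad\Lip f_j\le n^H,\qquad Ee^{8\re\zeta_j}\le e^{H\mu},\qquad Ee^{\re\zeta_j}\ge e^{-H\mu}.
\]
Then
\[
\Big|Ee_u(\zeta_{B_0})-\prod_{j\in B_0}Ee^{\zeta_j}\Big|\le n^{-H}\prod_{j\in B_0}Ee^{\re\zeta_j}.
\]
\end{lemma}

\begin{proof}
Write $T_B=Ee_u(\zeta_B)$ and $M_B=\prod_{j\in B}Ee^{\re\zeta_j}$. Let $B\subset B_0$ be split into $B_1,B_2$ as in (\ref{sep}). Put $l=H(\mu|B|+\log n)$ and $t=3l$, so that $t\le u$. Apply Lemma \ref{l2} to $4\re\zeta_j$, with $24H$ in place of $H$. For $B'\subset B$ and $s\le u$ it gives $P(\re\zeta_{B'}>s)\le e^{l-4s}$. Hence
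\begin{equation}\label{l3a}
E|e_u(\zeta_{B'})|^2\le1+\int_0^u2e^{2s}e^{l-4s}\,ds\le2e^l .
\end{equation}

Let $\Omega$ be the event that one of $\re\zeta_B$, $\re\zeta_{B_1}$, $\re\zeta_{B_2}$ exceeds $t$. Then $P(\Omega)\le3e^{-11l}$, and by (\ref{l3a}) and the Cauchy--Schwarz inequality, $E|e_u(\zeta_{B'})|1_\Omega\le3e^{-5l}$. Put $F_i=e_t(\zeta_{B_i})$. Outside $\Omega$ we have $e_u(\zeta_B)=F_1F_2$ and $e_u(\zeta_{B_i})=F_i$. Everywhere we have $|F_1F_2|\le e^{6l}$ and $|e_u(\zeta_{B_i})-F_i|\le|e_u(\zeta_{B_i})|$. Therefore
\[
|T_B-EF_1F_2|\le6e^{-5l},\qquad|T_{B_i}-EF_i|\le3e^{-5l}.
\]
By (\ref{l3a}), $|T_{B_i}|$ and $|EF_i|$ are at most $2e^l$. Also $\|F_i\|\le n^He^t\le e^{4l}$, so (\ref{sep}) gives $|EF_1F_2-EF_1EF_2|\le e^{-4l}$. Since $M_B\ge e^{-l}$, these bounds combine to
\[
|T_B-T_{B_1}T_{B_2}|\le19e^{-4l}\le19n^{-3H}M_B.
\]

Let $r_B=|T_B-\prod_{j\in B}Ee^{\zeta_j}|/M_B$. It vanishes for singletons, because $\re f_j\le u$. The last display implies $1+r_B\le(1+19n^{-3H})(1+r_{B_1})(1+r_{B_2})$. By induction $r_{B_0}\le(1+19n^{-3H})^k-1\le n^{-H}$.
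\end{proof}

The error in Lemma \ref{l3} is relative to a moment generating function, and we need an error relative to a tail probability. The next lemma finds a tilt for which the two are comparable up to a factor $n$. Let
\[
\chi(v)=\max\{-n,\min(v,n)\},\qquad\xi(v)=\chi(v)-\chi(v)^2/2,
\]
and note that $\xi\le1/2$.

\begin{lemma}\label{l4}
Let $|K|\ge k/2$, $\sqrt L/2\le s\le2\sqrt L$ and $0<\lambda\le3(\mu/c_3)^{1/2}$. Put $\xi_i=\xi(\lambda Y_i)$ and $\Xi=\sum_{i\in K}\xi_i$. Then $Ee^{\theta\xi_i}=e^{O(\mu)}$ uniformly for $1/4\le\theta\le384$. Moreover, there is $\theta\in[1/4,48]$ such that
\begin{equation}\label{l4a}
Ee^{\theta\tilde\Xi}\le n\,e^{\theta s^2/2}P(\tW_K\ge s).
\end{equation}
\end{lemma}

\begin{proof}
For $1/4\le\theta\le384$ and $p=0,1,2,3$, the functions $|\xi|^pe^{\theta\xi}$ are bounded by an absolute constant. We use this for $|v|>1$ and Taylor's formula for $|v|\le1$. With $b_i=\lambda^2EY_i^2=O(\mu)$ and $\varsigma=\mu^{\delta/2}$, condition (\ref{mom}) then gives
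\begin{align*}
Ee^{\theta\xi_i}&=1+\{\theta(\theta-1)/2+O(\varsigma)\}b_i,&
E\xi_ie^{\theta\xi_i}&=\{\theta-1/2+O(\varsigma)\}b_i,\\
E\xi_i^2e^{\theta\xi_i}&=\{1+O(\varsigma)\}b_i,&
E|\xi_i|^3e^{\theta\xi_i}&=O(\varsigma)b_i .
\end{align*}
This proves the first assertion. Let $b=\sum_{i\in K}b_i\le CL$ and $\Psi(\theta)=\log Ee^{\theta\tilde\Xi}$. Then
\[
\Psi(\theta)=\{\tfrac12\theta(\theta-1)+O(\varsigma)\}b,\qquad
\Psi'(\theta)=\{\theta-\tfrac12+O(\varsigma)\}b,\qquad
\Psi''(\theta)=\{1+O(\varsigma)\}b.
\]
Put $a=s^2/2\ge L/8$. If $\Psi'(48)\le a$, then $\Psi(48)\le24\Psi'(48)\le24a$. Thus $e^{\Psi(48)-48a}\le e^{-3L}$, and (\ref{crude}) gives (\ref{l4a}) with $\theta=48$.

Otherwise, since $\Psi'(1/4)<0$, there is $\theta\in[1/4,48]$ with $\Psi'(\theta)=a$. Then $b\ge a/48$, so $\sigma^2=\Psi''(\theta)$ lies in $[1,CL]$. Let $P_\theta$ have density $e^{\theta\tilde\Xi-\Psi(\theta)}$. Under $P_\theta$, the variable $\tilde\Xi$ is a sum of independent terms and has mean $a$ and variance $\sigma^2$. The third absolute central moments of the terms add up to $O(\varsigma)\sigma^2$. By the Berry--Esseen theorem,
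\[
P_\theta(a\le\tilde\Xi\le a+1)\ge\Phi(1/\sigma)-\tfrac12-C\varsigma/\sigma\ge1/(4\sigma).
\]
Hence $P(\tilde\Xi\ge a)\ge e^{\Psi(\theta)-\theta(a+1)}/(4\sigma)\ge n^{-1}e^{\Psi(\theta)-\theta a}$.

It remains to check that $\tilde\Xi\ge a$ implies $\tW_K\ge s$. If $|\lambda\tY_i|\ge n$ for some $i\in K$, then $\tilde\Xi\le n-n^2/2+k/2<0$. So $\tilde\Xi\ge a$ implies $\lambda\tilde S_K\ge(s^2+\lambda^2\tV_K^2)/2\ge s\lambda\tV_K$, with $\tilde S_K>0$.
\end{proof}

We can now compare $W_K$ with $\tW_K$, jointly with one deleted block.

\begin{lemma}\label{l5}
There is a constant $D$ for which the following holds. Let $|K|\ge k/2$. Either let $Z=0$ and let $K$ be $(\mu,D)$-separable, or let $Z=Y_j$, where $j\notin K$ and $K\cup\{j\}$ is $(\mu,D)$-separable. Let $0\le y\le2\sqrt L$, and assume $y\ge\sqrt L/2$ unless $L=\log n$. Let $\psi:\mathbb R^2\to\mathbb R$ satisfy $\|\psi\|\le n^{10}$ and vanish outside $[y-1/n,\infty)\times[-n,n]$. Then
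\[
\big|E\psi(W_K,Z/V_K)-E\psi(\tW_K,\tilde Z/\tV_K)\big|\le n^{-5}P(\tW_K\ge y).
\]
\end{lemma}

The case $Z=0$ covers functions of $W_K$ alone.

\begin{proof}
Since $W_K\le k^{1/2}$, we may cut $\psi$ off so that it vanishes for $w\ge n$. This at most doubles $\|\psi\|$. Put $s=\max\{y,\sqrt L/2\}$. Let $\rho$ be the symmetric tent function on $[s,s+1]$, scaled so that $\int\rho(v)v^{-1}dv=1$. Then $\|\rho\|\le4(s+1)\le n$.

Let $\Lambda=[se^{-20L},(s+1)(c_3k)^{-1/2}]$, so that $\int_\Lambda\lambda^{-1}d\lambda\le n$. The integral $\int_\Lambda\rho(\lambda V_K)\lambda^{-1}d\lambda$ always lies in $[0,1]$, and it equals $1$ when $(c_3k)^{1/2}\le V_K\le e^{20L}$. Insert this integral, and its counterpart with $\tV_K$, in the two expectations. By (\ref{l2b}) and (\ref{crude}), they change by at most $Cn^{10}e^{-20L}\le Cn^{-7}P(\tW_K\ge y)$. So it suffices to prove, for each $\lambda\in\Lambda$, that
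\begin{equation}\label{slice}
\big|E\psi(W_K,Z/V_K)\rho(\lambda V_K)-E\psi(\tW_K,\tilde Z/\tV_K)\rho(\lambda\tV_K)\big|\le n^{-7}P(\tW_K\ge y).
\end{equation}

Take $\theta$ and $\Xi$ from Lemma \ref{l4}, and put $M=Ee^{\theta\tilde\Xi}$ and
\[
U=\Big(\sum_{i\in K}\chi(\lambda Y_i),\ \sum_{i\in K}\chi(\lambda Y_i)^2,\ \lambda Z\Big).
\]
Fix a constant $H\ge400$ that exceeds the constant implied by $O(\mu)$ in Lemma \ref{l4}. Set $D=12H$ and $u=6HL$. For $\omega\in\mathbb R^3$ with $|\omega|\le n^{H/4}$, Lemma \ref{l3} applies to
\[
\zeta_i=\theta\xi_i+\ii\omega_1\chi(\lambda Y_i)+\ii\omega_2\chi(\lambda Y_i)^2,\qquad i\in K,
\]
together with $\zeta_j=\ii\omega_3\lambda Y_j$ if $Z=Y_j$. It also applies to the independent copies. Define measures on $\mathbb R^3$ by $Q(\cdot)=E[e_u(\theta\Xi);U\in\cdot]$ and $\tilde Q(\cdot)=E[e_u(\theta\tilde\Xi);\tilde U\in\cdot]$. By Lemma \ref{l3}, their masses are at most $2M$, and their Fourier transforms differ by at most $2n^{-H}M$ for $|\omega|\le n^{H/4}$.

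Define
\[
\phi(z)=\psi\Big(\frac{z_1}{\sqrt{z_2}},\frac{z_3}{\sqrt{z_2}}\Big)\,\rho(\sqrt{z_2})\,
\exp\big[-\min\{\theta(z_1-z_2/2),u\}\big]
\]
for $z_2>0$, and $\phi(z)=0$ otherwise. Then $\phi(U)e_u(\theta\Xi)=\psi(W_K,Z/V_K)\rho(\lambda V_K)$. Indeed, this is immediate if $|\lambda Y_i|<n$ for all $i\in K$, and otherwise both sides vanish. So the left side of (\ref{slice}) is $|\int\phi\,d(Q-\tilde Q)|$.

The support of $\phi$ lies in $[-n^2,n^2]^3$. On it, $v=\sqrt{z_2}$ belongs to $[s,s+1]$ and
\[
z_1-z_2/2\ge vy-v^2/2-1\ge s^2/2-\log n .
\]
For the last inequality, note that $vy-v^2/2\ge(s^2-1)/2$ if $y=s$, and that $4s^2=\log n$ if $y<s$. We also have $u\ge\theta s^2/2$. Hence the exponential factor in $\phi$ is at most $n^{48}e^{-\theta s^2/2}$ on the support, and the product rule gives $\|\phi\|\le n^{70}e^{-\theta s^2/2}$.

Fix a probability density on $\mathbb R^3$ that has a finite first moment and whose Fourier transform vanishes outside the unit ball. Let $\phi_\sigma$ be the convolution of $\phi$ with this density at scale $\sigma=n^{-H/4}$. Then $\sup|\phi-\phi_\sigma|\le C\sigma\|\phi\|$. The Fourier transform of $\phi_\sigma$ is bounded by $Cn^6\|\phi\|$ and vanishes for $|\omega|>1/\sigma$. By Fourier inversion and (\ref{l4a}),
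\[
\Big|\int\phi\,d(Q-\tilde Q)\Big|\le CM\|\phi\|(\sigma+n^{6-H}\sigma^{-3})\le Cn^{77-H/4}P(\tW_K\ge s).
\]
Since $s\ge y$ and $H\ge400$, this proves (\ref{slice}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Take $J$, $K$ and $\epsilon$ from Lemma \ref{l1}, with $\nu=\mu$ and with $D$ from Lemma \ref{l5}. Thus $\epsilon\le\mu/4$ and $|J|\le L/2$. Let $y$ be as in Lemma \ref{l5}. Let $h$ be $0$ on $(-\infty,y-n^{-2}]$, $1$ on $[y,\infty)$, and linear in between. For a fixed value of $K$ put $p_K=Eh(\tW_K)$. Then $p_K\ge P(\tW_K\ge y)\ge e^{-3L}$, and Lemma \ref{l5} gives
\begin{equation}\label{p1}
|Eh(W_K)-p_K|\le n^{-5}p_K .
\end{equation}
If $L=\log n$, then $K=[k]$, and (\ref{th2a}) follows from (\ref{p1}) with $y=x$ and with $y=x+n^{-2}$. From now on let $L=x^2$ and $x/2\le y\le2x$.

\smallskip
\emph{Step 1: the mean effect of the deleted blocks.} Put $W'=(1-\epsilon)W_n$. We show that, for each fixed value of $K$,
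\begin{equation}\label{p2}
E(W_K-W')h(W_K)\le C\mu\sqrt L\,p_K .
\end{equation}
Apply Lemma \ref{l5} to the function that rises linearly from $0$ at $4\sqrt L$ to $1$ at $5\sqrt L$ and is constant elsewhere. With (\ref{crude}) this gives
\begin{equation}\label{p3}
P(W_K>5\sqrt L)\le e^{-7L}+n^{-5}p_K\le2n^{-4}p_K .
\end{equation}

Suppose that $h(W_K)>0$, so that $W_K>0$. For $j\in J$ let $z_j=Y_j/V_K$, and put $T=\sum_{j\in J}z_j$ and $R=\sum_{j\in J}z_j^2$. Then $W_n=(W_K+T)(1+R)^{-1/2}$. Since $|T|\le(LR)^{1/2}$ and $1-(1+R)^{-1/2}\le\min\{R/2,R^{1/2}\}$,
\[
W_K-W_n=-T+(W_K+T)\{1-(1+R)^{-1/2}\}\le-T+(W_K/2+\sqrt L)R .
\]
Let $q(z)=\min\{4\sqrt Lz^2-z,\,3\sqrt k\}$. We claim that
\begin{equation}\label{p4}
W_K-W_n\le\sum_{j\in J}q(z_j)+3\sqrt k\,1\{W_K>5\sqrt L\}.
\end{equation}
If $W_K\le5\sqrt L$ and every $q(z_j)<3\sqrt k$, this follows from the preceding display. In the remaining cases the right side is at least $2\sqrt k$, because $q\ge-1/(16\sqrt L)$ and $|J|\le L\le k$. The left side never exceeds $2\sqrt k$, so (\ref{p4}) holds.

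For $j\in J$, the variable $\tY_j$ is centered and independent of $\tY_K$. By (\ref{l2b}),
\[
Eh(\tW_K)q(\tY_j/\tV_K)\le\frac{4c_1^2\sqrt L}{c_3k}p_K+3\sqrt ke^{-20L}\le\frac{C\sqrt L}kp_K .
\]
Lemma \ref{l5} applies to $h(w)\{q(z)-3\sqrt k\}$ and to $3\sqrt k\,h(w)$. Hence $Eh(W_K)q(z_j)\le C\sqrt Lk^{-1}p_K$ as well. Summing over $j\in J$ and using (\ref{p3}) and (\ref{p4}), we get
\[
E(W_K-W_n)h(W_K)\le C\mu\sqrt L\,p_K.
\]
By (\ref{p1}) and (\ref{p3}) we also have $EW_Kh(W_K)\le C\sqrt Lp_K$. Now (\ref{p2}) follows from $W_K-W'=\epsilon W_K+(1-\epsilon)(W_K-W_n)$.

\smallskip
\emph{Step 2: averaging over $J$.} Expectations now include the randomness of $J$. Put $p=Eh(\tW_K)$. Given the $Y_j$, the mean of $S_K/V_{[k]}$ is $W'$. Since $y>0$ and $V_K\le V_{[k]}$, Jensen's inequality gives
\[
E(W'-y)_+\le E(S_K/V_{[k]}-y)_+\le E(W_K-y)_+ .
\]
Write $h$ for $h(W_K)$. By this inequality, (\ref{p1}) and (\ref{p2}),
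\begin{align*}
I&:=E\big[(W'-y)_+(1-h)+(y-W')_+h\big]\\
&=E(W'-y)_+-E(W'-y)h\\
&\le E\big[(W_K-y)_+-(W_K-y)h\big]+E(W_K-W')h\\
&\le n^{-2}Eh+C\mu\sqrt L\,p\ \le\ C_1x^3k^{-1}p
\end{align*}
for a constant $C_1$. Let $d_0=8C_1x^3/(k\eta)$. Both terms in the definition of $I$ are nonnegative, so
\begin{equation}\label{p5}
\begin{split}
P(W'\ge y+d_0)&\le Eh+I/d_0\le(1+\eta/4)p,\\
P(W'\ge y-d_0)&\ge Eh-I/d_0\ge(1-\eta/4)p .
\end{split}
\end{equation}
Steps 1 and 2 also apply to $(\tY_j)$, with the same random set $J$ and hence the same $p$. So (\ref{p5}) holds with $(1-\epsilon)\tW_n$ in place of $W'$.

Finally, $d_0\le8C_1(xk^{-1/2}+x^3k^{-1})\le x/4$, so the two values $y=(1-\epsilon)x\mp d_0$ lie in $[x/2,2x]$. We also have $(1+\eta/4)/(1-\eta/4)\le e^\eta$ and $2d_0/(1-\epsilon)\le3d_0$. The first value of $y$ gives $P(W_n\ge x)\le e^\eta P(\tW_n\ge x-3d_0)$. The second gives $P(\tW_n\ge x+3d_0)\le e^\eta P(W_n\ge x)$. This proves (\ref{th2a}).
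\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Decrease $c_0$ so that $d\le(1+x)/4$ in Theorem \ref{th2}. Suppose first that $x\ge d$, and apply Theorem \ref{jsw} to $\tW_n$ at $x\pm d$. We have
\begin{equation}\label{shift}
\eta+\Big|\log\frac{1-\Phi(x\pm d)}{1-\Phi(x)}\Big|\le\eta+C(1+x)d\le C\Big\{\frac{(1+x)^2}{k^{1/2}}+\frac{(1+x)^4}k\Big\}.
\end{equation}
Since $1+x\le k^{1/2}$, the right side is at most $C(1+x)^{2+\delta}k^{-\delta/2}$. This proves (\ref{th1a}) for $x\ge d$.

If $x<d$, then $x<1$, and both $x$ and $d$ are $O(k^{-1/2})$. The lower bound is obtained as before. For the upper bound, Theorem \ref{jsw} applied to $(-\tY_j)$ gives
\[
P(\tW_n\ge x-d)\le1-P(-\tW_n\ge2d)=\tfrac12+O(k^{-\delta/2}),
\]
while $1-\Phi(x)=\frac12+O(k^{-1/2})$.

For the Student statistic, $\{W_n^*\ge x\}=\{W_n\ge x(1+x^2/k)^{-1/2}\}$. The threshold moves by at most $x^3/k$, and this change is covered by (\ref{shift}).
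\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
We use the following result of Wang \cite{Wang}, in the form given in \cite[(1.2)]{GSS}. Let $s_k^2=\sum_jEY_j^2$ and $\ell=s_k^{-3}\sum_jE|Y_j|^3$, and put $v_j=(1+y)|Y_j|/s_k$. There is a constant $c>0$ such that, for $0<y\le c\min\{\ell^{-1},s_k/\max_j\|Y_j\|_3\}$,
\[
\frac{P(\tW_n\ge y)}{1-\Phi(y)}
=\exp\Big\{-\frac{\gamma_ny^3}3+O(1)\sum_jE\min(v_j^3,v_j^4)\Big\}\{1+O(1)(1+y)\ell\}.
\]
Under our assumptions the upper limit for $y$ is of order $k^{1/2}$, and $|\gamma_n|\le\ell\le Ck^{-1/2}$. The sum in the exponent is at most $\sum_jEv_j^r\le C(1+y)^rk^{1-r/2}$.

For $x\le1$, (\ref{th3a}) follows from Theorem \ref{th1}. For $x\ge1$ we have $d\le x/2$, and we insert Wang's formula at $y=x\pm d$ in (\ref{th2a}). The shift changes $\gamma_ny^3$ by $O(xd)$. Now (\ref{th3a}) follows from (\ref{shift}) and the inequality $(1+x)^4k^{-1}\le(1+x)^rk^{1-r/2}$. The passage to $W_n^*$ is the same as in the previous proof.
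\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
Let $T_s$ and $\sigma_s$, $s\in\mathbb Z$, be independent. The $\sigma_s$ are symmetric signs, and the $T_s$ are positive integers with $P(T_s>t)=e^{-t^\tau}$ for $t=0,1,2,\dots$. Put $v(t)=\exp(t^{\tau(1-\tau)})$ and
\[
X_i=\sum_{s\le i}\sigma_s\,v(T_s)\,1\{T_s>i-s\}.
\]
The variable $v(T_0)$ has moments of all orders, so $\|v(T_0)1\{T_0>t\}\|_r\le C_re^{-t^\tau/(2r)}$. Hence the series converges in every $L^r$ and $\Delta_r(g)=O(e^{-g^\tau/(4r)})$. Outside an event of probability at most $\sum_{t\ge g}e^{-t^\tau}$, no term with $s\le0$ contributes to $(X_i)_{i\ge g}$. The terms with $s\ge1$ are independent of $(X_i)_{i\le0}$. Therefore $\beta(g)\le2\sum_{t\ge g}e^{-t^\tau}=O(e^{-g^\tau/2})$. All covariances are nonnegative and $EX_0^2\ge1$, so $EY_j^2\ge1$.

Let $N=\lceil(x+1)^2\rceil$, so that $N\le5x^2\le k$. Since $x^{2-2\tau}\ge20m^\tau$, we have $(Nm)^\tau\le x^2/4$. Thus the event $\Omega_1=\{\sigma_1=1,\,T_1>Nm\}$ has probability at least $\frac12e^{-x^2/4}$. On this event $T_1^{1-\tau}\ge(x^2m)^{1-\tau}\ge m$, and so $v(T_1)\ge e^{m^\tau}\ge n^2$.

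Let $X_i'$ be $X_i$ without the term $s=1$. The event $\Omega_2=\{\sum_{i=1}^n|X_i'|\le n^2\}$ is independent of $\Omega_1$. By Markov's inequality it has probability at least $1/2$ for large $n$. On $\Omega_1\cap\Omega_2$ we can write
\[
\frac{Y_j}{m_1^{1/2}v(T_1)}=w_j+w_j',\qquad0\le w_j\le1,\qquad w_1=\dots=w_N=1,\qquad\sum_j|w_j'|\le1 .
\]
With $w=\sum_jw_j\ge N$, this gives $W_n\ge(w-1)/(\sqrt w+1)=\sqrt w-1\ge x$. Hence $P(W_n\ge x)\ge\frac14e^{-x^2/4}$. The theorem follows because $1-\Phi(x)\le\frac12e^{-x^2/2}$.
\end{proof}

\end{document}
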